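# The Shapiro–Wilk Test on ANOVA Residuals When the Number of Parameters Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapiro–Wilk test is routinely applied to least squares residuals, with critical values computed for independent observations. We determine when this is asymptotically valid, for all normal linear models with $N$ observations and $p$ parameters such that $\limsup p/N<1$. The answer follows from a limit theorem for the Shapiro–Wilk statistic of any centered Gaussian vector whose largest covariance eigenvalue is at most a constant times its average variance. If $\limsup p/N<1/2$, the test is valid at all levels if and only if the hat matrix satisfies $\sum_i(h_{ii}-p/N)^2=o(\sqrt N)$ and $\sum_{i\ne j}h_{ij}^4=o(N)$. The sharp rate for validity under every design is $p=o(\sqrt N)$. For studentized residuals with leverages bounded away from one, it is $p=o(N/\log\log N)$. In one-way ANOVA with a common variance and $J$ groups of sizes $N_j\ge2$, the test on ordinary residuals is valid if and only if $J=o(N)$ and $\sum_jN_j^{-1}-J^2/N=o(\sqrt N)$.

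## 1 Introduction

Exact inference in the analysis of variance (ANOVA) rests on normal errors. The usual check is to pass the residuals to the test of Shapiro and Wilk (1965), although they are correlated and may have unequal variances. Jia, Song and Wei (2021) point out that this practice has no theoretical support when the number of groups diverges, and they construct smooth tests to replace it. For a one-way layout with $J$ unknown means, their theory requires $\sum_jN_j^{-1}\to0$, which forces $J=o(\sqrt N)$. In their simulations, however, the uncorrected Shapiro–Wilk test holds its level. This raises the question of which designs it can be trusted in.

For independent observations, the limit law was found by de Wet and Venter (1972) for a related statistic, and by Leslie, Stephens and Fotopoulos (1986) for the Shapiro–Wilk statistic itself. Its connection with the Wasserstein distance was developed by del Barrio et al. (1999), and Berthet and Fort (2020) determined the asymptotic mean of the squared distance. Sen, Jurečková and Picek (2003) treat a statistic of Shapiro–Wilk type with a fixed number of regressors.

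With many parameters, the literature concerns the empirical distribution function of the residuals (Mammen, 1996; Chen and Lockhart, 2001). The closest work is that of Meester and Lockhart (1988), who study statistics of Cramér–von Mises type in designs with many blocks. Results of this kind do not determine the behavior of the Shapiro–Wilk statistic. After multiplication by $N$, it has a centering of order $\log\log N$ that comes from the far tails of the sample, and this centering must be found to within $o(1)$.

In this article we obtain the centering and the limit law for Gaussian vectors under a single bound on the covariance matrix. No stationarity, mixing, block structure or equality of variances is assumed. To our knowledge, this is the first null distribution theory for the Shapiro–Wilk test with a diverging number of parameters.

There are two main consequences. The first is a necessary and sufficient condition for validity whenever $p/N$ stays below one. When $p/N$ stays below one half, it reduces to two sums computed from the hat matrix. The second is an exact account of what studentization achieves: with leverages bounded away from one, it raises the number of parameters that is always safe from $o(\sqrt N)$ to $o(N/\log\log N)$.

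The proof writes the squared Wasserstein distance as an integral of Bregman divergences, which splits its mean exactly into a bias term and a variance term. The fluctuations of the tails are then controlled by hypercontractivity, following the idea behind Talagrand's (1994) $L^1$–$L^2$ inequality; see also Cordero-Erausquin and Ledoux (2012). In the center of the sample we use Hermite expansions, as is usual for Gaussian vectors (Delattre and Roquain, 2016).

Section 2 sets up the problem. Section 3 gives the general limit theorem, Section 4 applies it to residuals, and Section 5 concludes. Proofs are in the Appendix.

## 2 The testing framework

Let $m$ and $\Omega$ be the mean vector and covariance matrix of the order statistics of $N$ independent standard normal variables, and let $w=\Omega^{-1}m/2$. The Shapiro–Wilk statistic of $x\in\mathbb R^N$ is
$$
W(x)=\frac{\left(\sum_kw_kx_{(k)}\right)^2}{|w|^2\sum_i(x_i-\bar x)^2}.
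$$
We use only two properties of the weights. They sum to zero, and
$$
|w-m|=O\big((\log N)^{-1/2}\big) \tag{2.1}
$$
(Leslie, 1984; see Leslie, Stephens and Fotopoulos, 1986). All results therefore hold also for the Shapiro–Francia statistic, in which $w=m$.

The test of nominal level $\alpha\in(0,1)$ rejects when $W$ falls below its exact $\alpha$-quantile for an independent normal sample. Let $s_N(\alpha)$ be its rejection probability when it is applied to a random vector $X$. We call the test **valid** if $s_N(\alpha)\to\alpha$ for every $\alpha$.

**Assumption 1.** $X\sim\mathcal N_N(0,\Sigma)$, where $\operatorname{tr}\Sigma=N$ and the operator norm satisfies $\|\Sigma\|\le\kappa$ for a constant $\kappa$ independent of $N$.

The trace condition is a normalization, since $W$ is scale invariant. The matrix $\Sigma$ may be singular.

We first measure the inequality of the variances $v_i=\Sigma_{ii}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar F(x)=N^{-1}\sum_i\mathbb P(X_i\le x)$. Define
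$$
B_N=N\int_0^1\{\bar F^{-1}(u)-\Phi^{-1}(u)\}^2\,du,\qquad \Delta_N=\frac1{\sqrt N}\sum_i(v_i-1)^2 .
$$
Lemma 1 in the Appendix shows that $B_N\ge c\Delta_N^2$, and that $B_N$ is of exact order $\Delta_N^2$ when $\max_iv_i\le2$.

Let $\pi_k$ be the Hermite polynomials, orthonormal with respect to $\phi$, and put $\mu_{k,N}=N^{-1/2}\sum_i\mathbb E\pi_k(X_i)$. These numbers vanish for odd $k$ and for $k=2$, and
$$
\mu_{2l,N}=\frac{\sqrt{(2l)!}}{2^l\,l!}\cdot\frac1{\sqrt N}\sum_i(v_i-1)^l. \tag{2.2}
$$
In particular $\mu_{4,N}=\sqrt{3/8}\,\Delta_N$, and $|\mu_{k,N}|\le C_k\Delta_N$ for every $k$.

To measure dependence, put $\rho_{ii}=1$ and
$$
\rho_{ij}=\frac{\Sigma_{ij}}{\sqrt{\max(v_i,1)\max(v_j,1)}}\quad(i\ne j),\qquad \lambda_{k,N}=\frac1N\sum_{i,j}\rho_{ij}^k .
$$
The matrix $(\rho_{ij})$ is a correlation matrix of norm at most $\kappa+1$. Hence $\sum_{j\ne i}\rho_{ij}^2\le\kappa$ and $0\le\lambda_{k,N}\le\kappa+1$. Power sums of this kind already appear in Anscombe's (1961) study of residuals.

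Finally, define
$$
\ell_N(\rho)=\int_0^\rho\frac{t^2}{1-t}\operatorname{erf}\left(\sqrt{\frac{1-t}{1+t}\log N}\right)dt,\qquad a_N=\ell_N(1),\qquad \Gamma_N=\frac1N\sum_{i\ne j}\ell_N(\rho_{ij}).
$$
From the definition, $a_N=\log\log N+O(1)$, and for large $N$,
$$
|\ell_N(\rho)|\le C\rho^2\log\log N,\qquad |\ell_N(\rho)|\le\frac{|\rho|^3}{1-\max(\rho,0)}. \tag{2.3}
$$
Since $\ell_N(\rho)$ has the sign of $\rho$, it follows that $-\kappa\le\Gamma_N\le C\log\log N$.

## 3 The null distribution for Gaussian vectors

Throughout, $\eta_1,\eta_2,\dots$ are independent standard normal variables.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $B_N+\Gamma_N\to\infty$, then $N\{1-W(X)\}-a_N\to\infty$ in probability.*
2. *Suppose that $B_N$ is bounded and that $\lambda_{k,N}\to\lambda_k$ and $\mu_{k,N}\to\mu_k$ for every $k\ge3$. Then $\sum_{k\ge3}\mu_k^2/k\le\liminf B_N$, and*
$$
N\{1-W(X)\}-a_N-B_N-\Gamma_N\ \overset d\to\ \sum_{k=3}^\infty\frac{\lambda_k(\eta_k^2-1)+2\mu_k\sqrt{\lambda_k}\,\eta_k}{k}. \tag{3.1}
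$$

Every sequence satisfying Assumption 1 has a subsequence to which one of the two parts applies. For $\Sigma=I$, the theorem gives the classical limit
$$
N(1-W)-a_N\ \overset d\to\ \zeta=\sum_{k\ge3}\frac{\eta_k^2-1}{k}.
$$
In general, unequal variances shift the statistic by $B_N$ and make its components noncentral. Dependence shifts it by $\Gamma_N$ and rescales the components. Comparing the two limits gives the criterion for validity.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *For any fixed $\alpha$, $s_N(\alpha)\to1$ if and only if $B_N+\Gamma_N\to\infty$.*
2. *The test is valid if and only if $\Delta_N\to0$, $B_N+\Gamma_N\to0$, and*
$$
\sum_{k\ge3}\frac{\lambda_{k,N}^r-1}{k^r}\to0\quad\text{for every integer }r\ge2. \tag{3.2}
$$

Condition (3.2) says that, in the limit, the nonzero weights $\lambda_k/k$ are a rearrangement of $1/3,1/4,\dots$. In the applications below it reduces to $\lambda_k=1$.

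**Remark 1.** Theorem 1 also covers serially correlated observations. Consider a centered stationary Gaussian sequence with unit variance, bounded spectral density and autocorrelations $\rho(t)$. Here $B_N=0$ and $\sup_{t\ne0}|\rho(t)|<1$. By (2.3) and dominated convergence, $N(1-W)-a_N$ converges in law to $\sum_{k\ge3}(\lambda_k\eta_k^2-1)/k$, where $\lambda_k=\sum_{t\in\mathbb Z}\rho(t)^k$.

## 4 Testing for normality in fixed effects models

Consider
$$
Y=\mathbf D\beta+\sigma e,\qquad e\sim\mathcal N_N(0,I), \tag{4.1}
$$
where the design matrix $\mathbf D$ is nonrandom and has rank $p$. Let $H=(h_{ij})$ be the projection onto its column space, let $\bar h=p/N$, and let $r=(I-H)Y$ be the residual vector.

### 4.1 Ordinary residuals

Up to scale, $r$ has covariance $\Sigma=(I-H)/(1-\bar h)$. Theorems 1 and 2 therefore apply to every sequence of designs with $\limsup p/N<1$. Put
$$
V_N=\frac1{\sqrt N}\sum_i(h_{ii}-\bar h)^2,\qquad Q_N=\frac1N\sum_{i\ne j}h_{ij}^4 .
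$$

**Theorem 3.** *In model (4.1), suppose that $\limsup p/N<1/2$, and apply the test to $r$.*

1. *The test is valid if and only if $V_N\to0$ and $Q_N\to0$.*
2. *For any fixed $\alpha$, $s_N(\alpha)\to1$ if and only if $V_N\to\infty$.*
3. *Suppose that $p=o(N)$. If $V_N\to0$, then $N\{W(r)-W(e)\}\to0$ in probability. If $\liminf V_N>0$, then $\liminf s_N(\alpha)>\alpha$ for every $\alpha$.*

In the first case of part 3, the test asymptotically agrees with the one based on the unobserved errors. The convergence in probability carries over to all contiguous alternatives.

Since $V_N\le p/\sqrt N$ and $Q_N\le p/N$, the test is valid under every design when $p=o(\sqrt N)$. This rate is sharp. If $p\to\infty$ and $p=o(N)$, a one-way layout with $p-1$ groups of size two and one large group has $V_N\sim p/(2\sqrt N)$.

Well-balanced designs allow many more parameters. Theorem 2, Lemma 1 and (2.3) give validity whenever $\limsup p/N<1$, $\max_i|h_{ii}-\bar h|=o(N^{-1/4})$ and $\max_{i\ne j}|h_{ij}|\to0$.

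**Remark 2.** The constant $1/2$ in Theorem 3 is sharp. Let $S$ be a Sylvester–Hadamard matrix, scaled to be orthogonal; it is symmetric with trace zero. Let $H$ be block diagonal, with one block $(I+S)/2$ and $n\sim N/\sqrt{\log\log N}$ blocks $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $p=N/2$, $V_N\to0$ and $Q_N\to0$. But $\Gamma_N=2na_N/N+o(1)\to\infty$, so the test rejects a true null hypothesis with probability tending to one.

### 4.2 Studentized residuals

Let $r_i^*=r_i/\sqrt{1-h_{ii}}$. Further division by a common estimate of $\sigma$ does not change $W$. Now $B_N=0$, and for $i\ne j$ we have $\rho_{ij}=-h_{ij}/\sqrt{(1-h_{ii})(1-h_{jj})}$.

**Theorem 4.** *In model (4.1), suppose that $p=o(N)$ and $\limsup\max_ih_{ii}<1$. Then*
$$
N\{1-W(r^*)\}=N\{1-W(e)\}+\Gamma_N+o_p(1), \tag{4.2}
$$
*and the test applied to $r^*$ is valid if and only if $\Gamma_N\to0$. In particular:*

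1. *It is valid if $p=o(N/\log\log N)$, or if $\limsup\max_{i\ne j}\rho_{ij}<1$.*
2. *For each $c\in(0,\infty]$, there are ANOVA designs with $p=o(N)$ and $\max_ih_{ii}=3/4$ for which $p\log\log N/N\to c$ and $\Gamma_N\to4c/3$.*

Under these assumptions, the only obstacle left after studentization is the presence of many pairs of nearly identical residuals.

### 4.3 One-way layouts

Consider $Y_{ij}=\beta_j+\sigma e_{ij}$ with independent standard normal errors, for $i=1,\dots,N_j$ and $j=1,\dots,J$.

**Corollary 1.** *Suppose that $N_j\ge2$ for all $j$ and that $N=\sum_jN_j\to\infty$.*

1. *The test on ordinary residuals is valid if and only if*
$$
J=o(N)\qquad\text{and}\qquad\sum_{j=1}^J\frac1{N_j}-\frac{J^2}N=o(\sqrt N).
$$
2. *The test on studentized residuals is valid if and only if $J=o(N)$.*
3. *If all groups have the same fixed size $n$, then for both kinds of residuals,*
$$
N(1-W)-a_N\ \overset d\to\ \sum_{k\ge3}\frac1k\left[\left\{1+\frac{(-1)^k}{(n-1)^{k-1}}\right\}\eta_k^2-1\right].
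$$

Part 1 accounts for the behavior that Jia, Song and Wei (2021) observe in their experiments with a common variance. It also shows that the test is valid far beyond the condition $\sum_jN_j^{-1}\to0$. In a balanced layout, it suffices that the group size diverges, however slowly relative to $J$.

Table 1 collects the conditions.

**Table 1.** Conditions for validity under independent normal errors with a common variance.

| Residuals | Designs | Condition | Status |
|---|---|---|---|
| Ordinary | $\limsup p/N<1$ | Theorem 2, part 2 | Necessary and sufficient |
| Ordinary | $\limsup p/N<1/2$ | $V_N\to0$, $Q_N\to0$ | Necessary and sufficient |
| Ordinary | All | $p=o(\sqrt N)$ | Sufficient, sharp rate |
| Studentized | $\limsup\max_ih_{ii}<1$ | $p=o(N/\log\log N)$ | Sufficient, sharp rate |
| Studentized | One-way, $N_j\ge2$ | $J=o(N)$ | Necessary and sufficient |

## 5 Concluding remarks

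When $\limsup p/N<1$, the validity of the Shapiro–Wilk test on residuals is decided by explicit functions of the hat matrix. For one-way layouts with a large average group size, studentizing the residuals is enough. Where the conditions fail, exact critical values can still be simulated, because the null law of $W(r)$ depends only on $H$.

The results are asymptotic, and we have not studied their accuracy in finite samples. They do not cover $p/N\to1$. They also do not cover residuals divided by a separate standard deviation estimate in each group, which are no longer jointly Gaussian.

## References

Anscombe, F. J. (1961). Examination of residuals. *Proc. Fourth Berkeley Symp.* 1, 1–36.

Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. *Electron. J. Probab.* 25.

Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* 29, 748–762.

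Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. *Lecture Notes in Math.* 2050, 169–189.

del Barrio, E., Cuesta-Albertos, J. A., Matrán, C. and Rodríguez-Rodríguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* 27, 1230–1239.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22, 302–324.

de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* 6, 135–149.

Jia, P., Song, X. and Wei, H. (2021). Data-driven smooth tests for normality in ANOVA when the number of groups is large. arXiv:2110.04849.

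Leslie, J. R. (1984). Asymptotic properties and new approximations for both the covariance matrix of normal order statistics and its inverse. In *Goodness-of-Fit*, Colloq. Math. Soc. János Bolyai 45.

Leslie, J. R., Stephens, M. A. and Fotopoulos, S. (1986). Asymptotic distribution of the Shapiro–Wilk $W$ for testing for normality. *Ann. Statist.* 14, 1497–1506.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24, 307–335.

Meester, S. G. and Lockhart, R. A. (1988). Testing for normal errors in designs with many blocks. *Biometrika* 75, 569–575.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Sen, P. K., Jurečková, J. and Picek, J. (2003). Goodness-of-fit test of Shapiro–Wilk type with nuisance regression and scale. *Austrian J. Statist.* 32, 163–177.

Shapiro, S. S. and Wilk, M. B. (1965). An analysis of variance test for normality (complete samples). *Biometrika* 52, 591–611.

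Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22, 1576–1587.

## Appendix

Assumption 1 is in force and $N$ is large. Positive constants $C$ and $c$ depend only on $\kappa$ unless stated otherwise.

### A.1 Preliminaries

We use three facts about a Gaussian vector $(Z_i)$ with standard normal coordinates and correlation matrix $R$, where $\|R\|\le\kappa'$. By Schur's theorem, the entrywise powers $R^{\circ k}$ also have norm at most $\kappa'$.

**(G1)** $\operatorname{Var}\sum_if_i(Z_i)\le\kappa'\sum_i\operatorname{Var}f_i(Z_i)$. This follows by expanding each $f_i$ in Hermite polynomials.

**(G2)** For $f_i\ge0$, $\mathbb E\prod_if_i(Z_i)\le\prod_i\{\mathbb Ef_i(Z_i)^{\kappa'}\}^{1/\kappa'}$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

**(G3)** Suppose that there are at most $N$ coordinates, that $\kappa'$ is fixed, and that the variances of the sums $N^{-1/2}\sum_i\pi_k(Z_i)$, $k\ge1$, converge. Then any finitely many of these sums converge jointly to independent centered normal variables. This is the contraction criterion of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). It applies because, for $0<l<k$, the squared norm of the $l$th contraction is a constant times $N^{-2}\operatorname{tr}\{(R^{\circ l}R^{\circ(k-l)})^2\}=O(1/N)$.

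Let $I(u)=\phi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$. This function is concave, with $I'=-\Phi^{-1}$ and $I''=-1/I$. For $u\in[0,1]$ and $s\in(0,1)$, define
$$
\begin{aligned}
D(u,s)&=2\int_s^u\{\Phi^{-1}(t)-\Phi^{-1}(s)\}\,dt=2\{I(s)+I'(s)(u-s)-I(u)\}\\
&=2(u-s)^2\int_0^1\frac{1-t}{I(s+t(u-s))}\,dt .
\end{aligned}
$$
For any distribution function $F$,
$$
\int_0^1(F^{-1}-\Phi^{-1})^2\,du=\int_{\mathbb R}D(F(x),\Phi(x))\,dx. \tag{A.1}
$$
Indeed, both sides are the integral of $2|\Phi^{-1}(u)-x|$ over the region between the graphs of $F$ and $\Phi$.

Concavity gives $I(s+t(u-s))\ge(1-t)I(s)$, so
$$
0\le D(u,s)\le2(u-s)^2/I(s). \tag{A.2}
$$
Concavity also gives $|I'(s)|\le I(s)/\min(s,1-s)$. Hence the ratio of $D(u,s)$ to $(u-s)^2/I(s)$ differs from one by at most $C\min\{1,|u-s|/\min(s,1-s)\}$. If $u-s=y+z$, the cases $|z|\le|y|$ and $|z|>|y|$ then yield
$$
\left|D(u,s)-\frac{(u-s)^2}{I(s)}\right|\le\frac C{I(s)}\left\{\frac{|y|^3}{\min(s,1-s)}+z^2\right\}. \tag{A.3}
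$$

Let $F_N$ be the empirical distribution function of $X$, and put
$$
T_A=N\int_AD(F_N(x),\Phi(x))\,dx,\qquad T=T_{\mathbb R},\qquad\tau(x)=N\,\mathbb ED(F_N(x),\Phi(x)).
$$
Since $\mathbb EF_N=\bar F$, the second formula for $D$ gives $\tau=ND(\bar F,\Phi)+\tau_0$, where
$$
\tau_0=N\,\mathbb ED(F_N,\bar F)=2N\{I(\bar F)-\mathbb EI(F_N)\}\ge0 .
$$
Therefore
$$
\mathbb ET=B_N+\int\tau_0(x)\,dx. \tag{A.4}
$$

**Lemma 1.** *We have $B_N\ge c\Delta_N^2$. If $\max_iv_i\le2$, then also $B_N\le C\Delta_N^2$.*

*Proof.* The cosine is 1-Lipschitz, the function $e^{-v/2}$ is strongly convex on $[0,\kappa]$, and the $v_i$ average to one. Hence
$$
\sqrt{B_N/N}\ge\int\cos x\,d(\bar F-\Phi)(x)=\frac1N\sum_i(e^{-v_i/2}-e^{-1/2})\ge\frac cN\sum_i(v_i-1)^2 .
$$
Next let $b_N=-\sqrt N(\bar F-\Phi)/\phi$. Since $\pi_k'=\sqrt k\,\pi_{k-1}$, integration by parts gives
$$
\int b_N\pi_{k-1}\phi\,dx=\mu_{k,N}/\sqrt k. \tag{A.5}
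$$
If $\max_iv_i\le2$, then $b_N\in L^2(\phi)$ by Mills' inequality. By (A.1), (A.2), Parseval's identity and (2.2),
$$
B_N\le2\sum_k\frac{\mu_{k,N}^2}k\le\Delta_N^2\sum_{l\ge2}\binom{2l}l\frac{4^{-l}}l\le C\Delta_N^2.\qquad\square
$$

### A.2 Reduction to the Wasserstein distance

Let $U_k=N^{-1/2}\sum_i\pi_k(X_i)$ for $k=1,2$. Both variables have mean zero and variance at most $\kappa$.

**Lemma 2.** *We have $\sqrt{2N(1-W)}\ge\sqrt T-O_p(1)$. If $T=o_p(\log N)$, then*
$$
N(1-W)=T-U_1^2-U_2^2/2+o_p(1).
$$

*Proof.* Identify a vector in $\mathbb R^N$ with the step function on $(0,1)$ that equals its $k$th coordinate on the cell $((k-1)/N,k/N]$. We first show that
$$
N\|w-\Phi^{-1}\|_{L^2(0,1)}^2\le C/\log N. \tag{A.6}
$$
By (2.1), it suffices to prove this with $m$ in place of $w$.

Let $g(t)=\Phi^{-1}(u)$, where $u=e^t/(1+e^t)$. Then $g'=u(1-u)/I(u)$ and $g''=g'(1-2u+gg')$, and both are $O((1+|t|)^{-1/2})$. Consequently, for all $s,t$,
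$$
|g(t)-g(s)|\le\frac{C|t-s|}{\sqrt{1+|s|}},\qquad|g(t)-g(s)-g'(s)(t-s)|\le\frac{C(t-s)^2}{\sqrt{1+|s|}} .
$$
Take $k\le(N+1)/2$. We have $m_k=\mathbb Eg(L_k)$, where the logistic order statistic $L_k$ is distributed as the difference of the logarithms of independent gamma variables with shapes $k$ and $N+1-k$. Its mean is $l_k=\log\{k/(N+1-k)\}+O(1/k)$, and its variance is $O(1/k)$.

The second inequality gives $|m_k-g(l_k)|\le Ck^{-1}(1+|l_k|)^{-1/2}$. On the $k$th cell, the mean square of $\log\{u/(1-u)\}-l_k$ is $O(k^{-2})$. By the first inequality, this cell therefore contributes at most $Ck^{-2}/(1+|l_k|)$ to $N\|m-\Phi^{-1}\|^2$. Summation and symmetry prove (A.6).

Now put
$$
s^2=\frac1N\sum_i(X_i-\bar X)^2,\qquad\theta=\int_0^1F_N^{-1}\Phi^{-1}\,du\in[0,s],\qquad R_N=1-\theta^2/s^2 .
$$
The numbers $\sqrt{1-W}$ and $\sqrt{R_N}$ are the sines of the angles that $F_N^{-1}-\bar X$ makes with $w$ and with $\Phi^{-1}$. Hence (A.6) implies
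$$
\left|\sqrt{N(1-W)}-\sqrt{NR_N}\right|\le C(\log N)^{-1/2}. \tag{A.7}
$$
Both $\bar X$ and $s-1$ are $O_p(N^{-1/2})$, and
$$
2R_N\ge2(1-\theta/s)=\|(F_N^{-1}-\bar X)/s-\Phi^{-1}\|^2 .
$$
The triangle inequality gives the first assertion.

Finally, $T/N=\bar X^2+s^2-2\theta+1$ can be rearranged as
$$
Ns^2R_N=T-U_1^2-\tfrac14\left(\sqrt2\,U_2-T/\sqrt N\right)^2 .
$$
Together with (A.7), this gives the second assertion. $\square$

### A.3 The mean

In Sections A.3 and A.4 we assume that
$$
B_N\le(\log\log N)^2. \tag{A.8}
$$
By Lemma 1, $\sum_i(v_i-1)^2\le N^{1/2+o(1)}$. Let $\mathcal G=\{i:|v_i-1|\le N^{-1/8}\}$. Its complement $\mathcal E$ has at most $N^{3/4+o(1)}$ elements, and at most $N^{1/2+o(1)}$ indices have $v_i<1/2$.

For $i\in\mathcal G$, let $Z_i=X_i/\sqrt{v_i}$. The correlation matrix $(\tilde\rho_{ij})$ of these variables has norm at most $2\kappa$. Define
$$
\xi_0(x)=\frac1N\sum_{i\in\mathcal G}\{\mathbf 1(Z_i\le x)-\Phi(x)\},\qquad\xi_1=F_N-\bar F-\xi_0,
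$$
$$
\tilde U_k=\frac1{\sqrt N}\sum_{i\in\mathcal G}\pi_k(Z_i),\qquad\tilde\lambda_k=\operatorname{Var}\tilde U_k=\frac1N\sum_{i,j\in\mathcal G}\tilde\rho_{ij}^k .
$$
On $\mathcal G\times\mathcal G$ we have $\tilde\rho_{ij}=\rho_{ij}\{1+O(N^{-1/8})\}$. Since $|\mathcal E|=o(N)$, it follows that $\tilde\lambda_k-\lambda_{k,N}\to0$ for each $k\ge2$.

For $x\ne0$, write
$$
P_i(x)=\mathbb P(X_i>|x|),\qquad P(x)=1-\Phi(|x|),\qquad G(x)=\frac1N\sum_iP_i(x)=\min\{\bar F(x),1-\bar F(x)\}.
$$
Let $x_N=\sqrt{2\log N}$. For fixed $\varepsilon\in(0,1/2)$, let $A_\varepsilon=\{x:0<x^2\le(1-\varepsilon)x_N^2\}$. Mills' inequality gives $\int_{|x|\le x_N}P/\phi\,dx\le C\log\log N$.

**Lemma 3.** *Under (A.8), the following hold.*

1. *$\sum_iN^{-1/v_i}\le N^{o(1)}$, where terms with $v_i=0$ are zero.*
2. *For some $\delta=\delta(\varepsilon)>0$, we have $G=P\{1+O(N^{-\delta})\}$ uniformly on $A_\varepsilon$, and $\int_{A_\varepsilon}N\,\mathbb E\xi_1^2/\phi\,dx=O(N^{-\delta})$.*
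3. *For $|x|\ge1$, $G(x)\ge ce^{-x^2}$ and $\tau_0(x)\le C/|x|$.*

*Proof.* (1) The quantile coupling of $\bar F$ and $\Phi$, with Markov's inequality, gives
$$
G(x_N+1)\le P(x_N)+B_N/N\le(1+B_N)/N .
$$
Uniformly over $v_i\ge1/2$, we have $P_i(x_N+1)\ge N^{-1/v_i-o(1)}$. Each remaining term of the sum is at most $N^{-2}$.

(2) Write $x^2=sx_N^2$, with $s\le1-\varepsilon$. By Hölder's inequality and part 1,
$$
\sum_{i\in\mathcal E}P_i(x)\le\sum_{i\in\mathcal E}N^{-s/v_i}\le|\mathcal E|^{1-s}N^{o(1)}\le N^{-\varepsilon/4+o(1)}\,NP(x).
$$
For $i\in\mathcal G$, we have $P_i=P\{1+O(N^{-1/8}\log N)\}$. These two estimates prove the claim about $G$.

Split $\xi_1$ into four centered sums according to the index $i$. Each sum, squared and multiplied by $N$, has its expectation bounded as follows.

- For $i\in\mathcal G$, (G1) gives $CN^{-1}\sum_{\mathcal G}|P_i-P|\le N^{-1/8+o(1)}P$.
- For $i\in\mathcal E$ with $v_i\ge1/2$, (G1) gives $CN^{-1}\sum_{\mathcal E}P_i\le N^{-\varepsilon/4+o(1)}P$.
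- For $N^{-1/8}\le v_i<1/2$, the correlation matrix has norm at most $\kappa N^{1/8}$. So (G1) gives $N^{-3/8+o(1)}e^{-x^2}$.
- For $v_i<N^{-1/8}$, the triangle inequality in $L^2$ gives $N^{o(1)}\exp(-N^{1/8}x^2/2)$.

After division by $\phi$ and integration over $A_\varepsilon$, each bound is a negative power of $N$. The last one gives $N^{-1/16+o(1)}$.

(3) At least half of the $v_i$ exceed $3/4$, so $G(x)\ge ce^{-x^2}$. The last two bounds in the list hold for all $x\ne0$, and they are at most $Ce^{-x^2}$ when $|x|\ge1$. Applying (G1) to the indices with $v_i\ge1/2$, we obtain $N\operatorname{Var}F_N(x)\le CG(x)$.

Thus $\tau_0\le CG/I(G)$ by (A.2). Since $G(x)\le1-\Phi(|x|/\sqrt\kappa)$, Mills' inequality gives $G/I(G)\le\sqrt\kappa/|x|$. $\square$

**Lemma 4.** *Under (A.8),*
$$
\mathbb ET=a_N+B_N+\Gamma_N+\tilde\lambda_1+\tilde\lambda_2/2+o(1).
$$

*Proof.* By (A.4), we must evaluate $\int\tau_0$. We divide the line into three regions.

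For $x^2\ge(1+\varepsilon)x_N^2$, parts 1 and 3 of Lemma 3 give
$$
\tau_0\le2NI(G)\le C|x|NG\le N^{o(1)}|x|\exp\{-(x^2-x_N^2)/(2\kappa)\}.
$$
The integral of this bound tends to zero. The region $|x^2/x_N^2-1|\le\varepsilon$ contributes at most $C\varepsilon$, by part 3.

On $A_\varepsilon$, we have $NP\ge N^{\varepsilon/2}$. By (G2), $\mathbb E\exp(tN\xi_0)\le\exp(Ct^2NP)$ for $|t|\le1$. Taking $t=\pm(NP)^{-1/2}$ gives
$$
\mathbb E|\xi_0|^3\le C(P/N)^{3/2}. \tag{A.9}
$$
Also $N\,\mathbb E\xi_0^2\le CP$ for all $x\neq 0$, by (G1), and $I(\bar F)=\phi\{1+O(N^{-\delta})\}$ on $A_\varepsilon$.

Apply (A.3) with $y=\xi_0$ and $z=\xi_1$. By Lemma 3, (A.9) and the Cauchy–Schwarz inequality, all error terms integrate to negative powers of $N$. Hence
$$
\int_{A_\varepsilon}\tau_0\,dx=\int_{A_\varepsilon}\frac{N\,\mathbb E\xi_0^2}\phi\,dx+o(1).
$$
Extending the last integral to $|x|\le x_N$ adds at most $C\varepsilon$. Since $\varepsilon$ is arbitrary,
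$$
\int\tau_0\,dx=\int_{-x_N}^{x_N}\frac{N\,\mathbb E\xi_0^2}\phi\,dx+o(1). \tag{A.10}
$$

Plackett's formula states that
$$
\operatorname{Cov}\{\mathbf 1(Z_i\le x),\mathbf 1(Z_j\le x)\}=\int_0^{\tilde\rho_{ij}}\frac{e^{-x^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt .
$$
Let $E_N(t)$ be the error function factor in the definition of $\ell_N$. Integrating in $x$ shows that the integral on the right of (A.10) equals
$$
\frac1N\sum_{i,j\in\mathcal G}\int_0^{\tilde\rho_{ij}}\frac{E_N(t)}{1-t}\,dt=\frac1N\sum_{i,j\in\mathcal G}\left\{\ell_N(\tilde\rho_{ij})+\int_0^{\tilde\rho_{ij}}(1+t)E_N(t)\,dt\right\}.
$$

For the first term, $\ell_N'(t)\le Ct^2\sqrt{\log N/(1-t)}$. Therefore
$$
|\ell_N(\tilde\rho_{ij})-\ell_N(\rho_{ij})|\le C\rho_{ij}^2N^{-1/16}\sqrt{\log N}.
$$
By (2.3), including the pairs with an index in $\mathcal E$ changes the average by $O(|\mathcal E|N^{-1}\log\log N)$. The first term thus gives $a_N+\Gamma_N+o(1)$.

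For the second term, use $0\le1-E_N(t)\le N^{-(1-t)/(1+t)}$. If $\tilde\rho_{ij}\le1/5$, replacing $E_N$ by one costs at most $2|\tilde\rho_{ij}|N^{-2/3}$, and $\sum_j|\tilde\rho_{ij}|\le C\sqrt N$. For each $i$ there are only boundedly many other $j$, and each costs $O(1/\log N)$. The second term thus gives $\tilde\lambda_1+\tilde\lambda_2/2+o(1)$. $\square$

### A.4 The fluctuations of the tails

The tails account for the divergence of $\mathbb ET$. The next lemma shows that their contribution is nearly deterministic.

**Lemma 5.** *Under (A.8), $\operatorname{Var}T\le C(1+B_N)$. Moreover, there are numbers $t_j\in[2^j,2^{j+1})$, $j\ge0$, depending on $N$, such that*
$$
\operatorname{Var}T_{\{|x|>t_j\}}\le C4^{-j}(1+B_N).
$$

*Proof.* **Step 1: a gradient bound.** Fix $a<b$ with $|a|,|b|\ge1$, and regard $f=T_{[a,b]}$ as a Lipschitz function of $X\in\mathbb R^N$. Let $q_k$ be the average of $\Phi^{-1}$ over the $k$th cell. At Lebesgue-almost every point, if $X_i$ has rank $k$, then
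$$
\partial_if=N\left\{D\left(\tfrac{k-1}N,\Phi(X_i)\right)-D\left(\tfrac kN,\Phi(X_i)\right)\right\}\mathbf 1(a<X_i<b)=2(X_i-q_k)\,\mathbf 1(a<X_i<b).
$$
By Jensen's inequality,
$$
|\nabla f|^2\le4N\int_{F_N(a)}^{F_N(b)}(F_N^{-1}-\Phi^{-1})^2\,du .
$$
As in (A.1), write the last integral as a weighted area between the two graphs. The part with $x\in[a,b]$ is at most $f/N$. Each of the other two parts is at most $\int(t-z)^2\phi(t)\,dt$, where $z\in\{a,b\}$ and $t$ runs between $z$ and $\Phi^{-1}(F_N(z))$.

The ratio of this integral to $\int|t-z|\phi(t)\,dt$ increases with the length of the interval. On either half-line starting at $z$, the ratio is at most $2|z|$, since $|z|\ge1$. The integral is therefore at most $|z|D(F_N(z),\Phi(z))$, and
$$
|\nabla f|^2\le4f^*,\qquad f^*=f+N\sum_{z\in\{a,b\}}|z|\,D(F_N(z),\Phi(z)). \tag{A.11}
$$

**Step 2: a variance bound.** Suppose first that $\Sigma$ is nonsingular. Let $\mathsf P_\theta g(x)=\mathbb Eg(\theta x+\sqrt{1-\theta^2}\,X)$. The Gaussian covariance identity and Nelson's hypercontractive inequality $\|\mathsf P_{\sqrt t}\,g\|_2\le\|g\|_{1+t}$ give
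$$
\operatorname{Var}f=\int_0^1\mathbb E\langle\mathsf P_{\sqrt t}\nabla f,\Sigma\,\mathsf P_{\sqrt t}\nabla f\rangle\,dt\le\kappa\sum_i\int_0^1\|\partial_if\|_{1+t}^2\,dt .
$$
If $a\ge1$, then $\partial_if$ vanishes outside an event of probability at most $e^{-a^2/(2\kappa)}$. Hölder's inequality then gives
$$
\|\partial_if\|_{1+t}^2\le\|\partial_if\|_2^2\,e^{-a^2(1-t)/(4\kappa)} .
$$
With (A.11), we obtain
$$
\operatorname{Var}f\le C\,\mathbb Ef^*\ \text{ in all cases},\qquad\operatorname{Var}f\le Ca^{-2}\,\mathbb Ef^*\ \text{ if }a\ge1. \tag{A.12}
$$
For singular $\Sigma$, apply this to $\Sigma+\epsilon I$ and let $\epsilon\downarrow0$. The limit is justified because $f$ and $f^*$ are bounded and almost surely continuous at $X$.

**Step 3: summation.** By part 3 of Lemma 3, $\int_{2^j}^{2^{j+2}}\tau\le B_N+C$. Choose $t_j\in[2^j,2^{j+1})$ with $\tau(t_j)\le2^{-j}(B_N+C)$. For $[a,b]=[t_j,t_{j+1}]$, we then have $\mathbb Ef^*\le C(1+B_N)$.

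By (A.12), $T_{[t_j,t_{j+1}]}$ has standard deviation at most $C2^{-j}\sqrt{1+B_N}$. Summing these bounds, and using that $-X$ has the same law as $X$, proves the assertion about the tails.

Finally, $\int_{-2}^2\tau_0\le C$ by (A.2), (G1) and part 2 of Lemma 3. The first bound in (A.12), applied on $[-t_0,t_0]$, completes the proof. $\square$

### A.5 Proof of Theorem 1

**Part 1.** By passing to subsequences, we may assume that (A.8) holds for all $N$ or fails for all $N$.

Suppose it holds. Lemma 4 gives $T=o_p(\log N)$. Lemmas 2, 4 and 5 then give
$$
N(1-W)-a_N=B_N+\Gamma_N+O_p\big(\sqrt{1+B_N}\big).
$$
This diverges, because $\Gamma_N\ge-\kappa$.

Suppose it fails. The function $\sqrt T$ is 1-Lipschitz in $X$, so its variance is at most $\kappa$ by the Gaussian Poincaré inequality. Since $\mathbb ET\ge B_N$, we have $\sqrt T\ge\log\log N-O_p(1)$. The first assertion of Lemma 2 gives the result.

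**Part 2.** It suffices to find, within every subsequence, a further subsequence along which the conclusions hold. We may therefore assume that $B_N$ and every $t_j$ converge, and that $\tilde\lambda_k\to\lambda_k$ also for $k=1,2$. The measures
$$
\nu_N=N^{-1/2}\sum_i(v_i-1)^2\delta_{v_i}
$$
on $[0,\kappa]$ have bounded mass by Lemma 1, so we may assume that they converge weakly as well.

*The bias.* Since $\sum_i(v_i-1)=0$, for $x\ne0$ we have
$$
\sqrt N\{\bar F(x)-\Phi(x)\}=\int\frac{\Phi(x/\sqrt v)-\Phi(x)+(v-1)x\phi(x)/2}{(v-1)^2}\,\nu_N(dv).
$$
The integrand extends continuously to $v\in[0,\kappa]$ and is bounded by $Ce^{-cx^2}$. So the functions $b_N$ of Lemma 1 converge almost everywhere to a function $b$, and $|b_N|\phi\le Ce^{-cx^2}$.

By (A.3), $ND(\bar F,\Phi)\to b^2\phi$ almost everywhere. Fatou's lemma gives $\int b^2\phi\le\lim B_N$. Passing to the limit in (A.5) yields
$$
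b=\sum_{k\ge3}\frac{\mu_k}{\sqrt k}\,\pi_{k-1}\quad\text{in }L^2(\phi).
$$
This proves the inequality $\sum_k\mu_k^2/k\le\liminf B_N$. Set $\mu_1=\mu_2=0$.

*The center of the sample.* The Hermite expansion of an indicator gives
$$
-\frac{\sqrt N\,\xi_0(x)}{\phi(x)}=\sum_{k\ge1}\frac{\tilde U_k}{\sqrt k}\,\pi_{k-1}(x).
$$
Fix $j$, and apply (A.3) with $y=\xi_0+\bar F-\Phi$ and $z=\xi_1$. By (A.9) and Lemma 3,
$$
T_{[-t_j,t_j]}=\int_{-t_j}^{t_j}\Big(b+\sum_{k\ge1}\frac{\tilde U_k}{\sqrt k}\,\pi_{k-1}\Big)^2\phi\,dx
$$
up to an error that tends to zero in $L^1$.

The $\tilde U_k$ are uncorrelated, with variances at most $2\kappa$. Moreover, for every finite $t$,
$$
\sum_{k\ge1}\frac1k\int_{-t}^t\pi_{k-1}^2\phi\,dx=\int_{-t}^t\frac{\Phi(1-\Phi)}\phi\,dx<\infty .
$$
The series can therefore be truncated with an $L^1$ error that is small uniformly in $N$. By (G3), $T_{[-t_j,t_j]}-\mathbb ET_{[-t_j,t_j]}$ converges in law, jointly with any finitely many $\tilde U_k$, to
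$$
S_j=\sum_{k,l\ge1}\sqrt{\frac{\lambda_k\lambda_l}{kl}}\,\langle\pi_{k-1},\Pi_j\pi_{l-1}\rangle(\eta_k\eta_l-\delta_{kl})+2\sum_{k\ge1}\sqrt{\frac{\lambda_k}k}\,\langle\pi_{k-1},\Pi_jb\rangle\,\eta_k .
$$
Here the limit of $\tilde U_k$ is $\sqrt{\lambda_k}\,\eta_k$, the inner products are in $L^2(\phi)$, and $\Pi_j$ is multiplication by the indicator of $\{|x|\le\lim_Nt_j\}$.

*Removing the cutoff.* Since $2/(kl)\le k^{-2}+l^{-2}$,
$$
\sum_{k,l}\frac{\lambda_k\lambda_l}{kl}\langle\pi_{k-1},(1-\Pi_j)\pi_{l-1}\rangle^2\le C\sum_k\frac{\|(1-\Pi_j)\pi_{k-1}\|^2}{k^2}\to0\qquad(j\to\infty).
$$
Also $\Pi_jb\to b$. Hence $S_j$ converges in $L^2$ to the series in (3.1), started at $k=1$. Lemma 5 shows that the omitted part of $T-\mathbb ET$ has variance $O(4^{-j})$, uniformly in $N$. So $T-\mathbb ET$ converges in law to that series, jointly with any finitely many $\tilde U_k$.

*Location and scale.* For any coefficients $d_i$,
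$$
\operatorname{Var}\sum_id_iX_i\le\kappa\sum_id_i^2,\qquad\operatorname{Var}\sum_id_iX_i^2\le2\kappa^2\sum_id_i^2 .
$$
It follows that $U_k-\tilde U_k\to0$ in $L^2$ for $k=1,2$. By Lemmas 2 and 4, the left side of (3.1) equals
$$
(T-\mathbb ET)-(\tilde U_1^2-\tilde\lambda_1)-\tfrac12(\tilde U_2^2-\tilde\lambda_2)+o_p(1).
$$
The terms with $k=1,2$ cancel in the limit, which proves (3.1). The convergence holds jointly with that of any finitely many $\tilde U_k$ to $\sqrt{\lambda_k}\,\eta_k$, $k\ge3$. $\square$

### A.6 Proof of Theorem 2

For even $k$, we have $\lambda_k\ge1$. The limit in (3.1) therefore has a continuous distribution function. It is also unbounded below. Indeed, $\sum_k\lambda_k/k=\infty$, and with positive probability any given finite number of the $\eta_k$ are close to zero while the centered remainder of the series is nonpositive.

In particular, $\zeta$ is the sum of $\eta_3^2/3$ and an independent variable that is unbounded below. Its distribution function is thus continuous and strictly increasing on $\mathbb R$. By the case $\Sigma=I$ of Theorem 1, the critical value for $N(1-W)-a_N$ converges to the upper $\alpha$-quantile of $\zeta$.

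If $B_N+\Gamma_N\to\infty$, Theorem 1 gives $s_N(\alpha)\to1$. Otherwise, there is a subsequence on which $B_N+\Gamma_N$ has a finite limit $\gamma$ and (3.1) holds. Along it, $s_N(\alpha)$ has a limit below one. This proves part 1.

For part 2, both validity and the stated conditions imply that $B_N+\Gamma_N$ is bounded. It therefore suffices to consider subsequences of the kind just described. Along such a subsequence, the test is valid exactly when $\gamma$ plus the series in (3.1) has the law of $\zeta$.

Put $\omega_k=\lambda_k/k$ and $\chi_k=\mu_k\sqrt{\lambda_k}/k$. Near zero, the cumulant generating function of the limit is
$$
\gamma z+\sum_{k\ge3}\left\{-\tfrac12\log(1-2\omega_kz)-\omega_kz+\frac{2\chi_k^2z^2}{1-2\omega_kz}\right\}.
$$
Its derivative extends to a meromorphic function on $\mathbb C$. For $\omega>0$, the pole at $1/(2\omega)$ is double if $\chi_k\ne0$ for some $k$ with $\omega_k=\omega$. Otherwise its residue is $-\tfrac12\#\{k:\omega_k=\omega\}$.

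Hence the limit has the law of $\zeta$ exactly when the following three statements hold:

- $\gamma=0$;
- all $\chi_k$ vanish;
- the nonzero $\omega_k$ are a rearrangement of $(1/k)_{k\ge3}$.

Since $\lambda_4\ge1$, formula (2.2) shows that the second statement is equivalent to $\Delta_N\to0$. The power sums of orders $r\ge2$ determine the nonzero terms of a nonnegative square-summable sequence up to order. By dominated convergence, the third statement is therefore equivalent to (3.2). $\square$

### A.7 Proof of Theorem 3

Here $v_i=(1-h_{ii})/(1-\bar h)\le2$. Thus $\Delta_N$ is of exact order $V_N$, and $B_N$ is of exact order $V_N^2$ by Lemma 1. Also $|h_{ij}|\le|\rho_{ij}|\le2|h_{ij}|$ for $i\ne j$. If $V_N\to\infty$, then $s_N(\alpha)\to1$ by Theorem 2. By passing to subsequences, it remains to treat bounded $V_N$, with all $\lambda_{k,N}$ and $\mu_{k,N}$ convergent.

Choose $h_*$ with $\limsup\bar h<h_*<1/2$. Only $O(\sqrt N)$ indices have $h_{ii}>h_*$. By (2.3), pairs involving these indices contribute $o(1)$ to $\Gamma_N$, and they also contribute $o(1)$ to $\lambda_{k,N}-1$ for $k\ge3$. For all other pairs $i\ne j$,
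$$
|\rho_{ij}|\le\frac{\sqrt{h_{ii}h_{jj}}}{1-\bar h}\le\theta:=\frac{h_*}{1-h_*}<1 .
$$
The Cauchy–Schwarz inequality gives $N^{-1}\sum_{i\ne j}|\rho_{ij}|^3\le C\sqrt{Q_N}$. Therefore, with constants that may depend on $\theta$,
$$
|\Gamma_N|\le C\sqrt{Q_N}+o(1),\qquad|\lambda_{k,N}-1|\le C\sqrt{Q_N},\qquad|\lambda_k-1|\le\kappa\theta^{k-2}\qquad(k\ge3). \tag{A.13}
$$
Since $Q_N\le1$, the sum $B_N+\Gamma_N$ is bounded. This proves part 2. Sufficiency in part 1 follows from (A.13) and Theorem 2.

Conversely, validity forces $V_N\to0$. It also forces $k/\lambda_k$ to be an integer whenever $\lambda_k\ne0$. By (A.13), $k/\lambda_k-k\to0$ as $k\to\infty$, so $\lambda_k=1$ for all large $k$. For a large even $k$, this says that $N^{-1}\sum_{i\ne j}\rho_{ij}^k\to0$. Hölder's inequality and the bound $N^{-1}\sum_{i\ne j}\rho_{ij}^2\le\kappa$ then give $Q_N\to0$. This proves part 1.

Now let $p=o(N)$. Then $Q_N\to0$, so $\Gamma_N\to0$ and $\lambda_k=1$ for $k\ge3$.

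Suppose that $\liminf V_N>0$, so that $\mu_4>0$. By Theorem 1, every subsequential limit of $N(1-W)-a_N$ is a nonnegative constant plus
$$
\sum_{k\ge3}\frac{(\eta_k+\mu_k)^2-1}k .
$$
For $\mu\ne0$ and $t>0$, we have $\mathbb P\{(\eta_1+\mu)^2>t\}>\mathbb P(\eta_1^2>t)$. The sum of the terms with $k\ne4$ is unbounded below. Hence the limiting rejection probability strictly exceeds $\alpha$.

Suppose instead that $V_N\to0$. By the joint convergence in Section A.5, for each fixed $n$,
$$
N(1-W)-a_N-\Gamma_N-\sum_{k=3}^n\frac{\tilde U_k^2-1}k\ \overset d\to\ \sum_{k>n}\frac{\eta_k^2-1}k. \tag{A.14}
$$
The right side tends to zero in $L^2$ as $n\to\infty$. The same statement holds for $W(e)$, with $\Gamma_N=0$ and with $U_k^e=N^{-1/2}\sum_j\pi_k(e_j)$ in place of $\tilde U_k$.

The correlation of $Z_i$ with $e_i$ is $\sqrt{1-h_{ii}}$, and its squared correlations with the other $e_j$ sum to $h_{ii}$. For $k\ge3$, this gives
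$$
\mathbb E[\tilde U_kU_k^e]=\frac1N\sum_{i\in\mathcal G}\left\{(1-h_{ii})^{k/2}+O(h_{ii})\right\}\to1 .
$$
Both variances tend to one, so $\tilde U_k-U_k^e\to0$ in $L^2$. Comparing the two versions of (A.14) and letting $n\to\infty$ gives $N\{W(r)-W(e)\}\to0$ in probability. $\square$

### A.8 Proof of Theorem 4

The vector $r^*/\sigma$ has unit variances, and its covariance matrix has norm at most $1/(1-\max_ih_{ii})$. So Assumption 1 holds, with $B_N=0$ and $\mu_{k,N}=0$. Moreover,
$$
\frac1N\sum_{i\ne j}\rho_{ij}^2\le\frac{Cp}N\to0,
$$
which gives $\lambda_k=1$ for $k\ge3$. The argument beginning at (A.14) applies without change and proves (4.2). The criterion for validity follows from (4.2), and part 1 follows from the two bounds in (2.3).

For part 2, take $n=o(N)$ separate $2\times2$ tables, each with one observation per cell and its own row and column effects. Put the remaining observations in one group with a common mean. Then $p=3n+1$ and $\max_ih_{ii}=3/4$. Within a table, each residual has correlation $1$ with one other residual and $-1$ with the remaining two. Hence
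$$
\Gamma_N=\frac{4n}N\{\ell_N(1)+2\ell_N(-1)\}+o(1)=\frac{4n}N\log\log N+o(1).
$$
Choosing $n$ so that $3n\log\log N/N\to c$ completes the proof. $\square$

### A.9 Proof of Corollary 1

The entries of $H$ equal $1/N_j$ within group $j$ and vanish between groups. Thus
$$
p=J\le N/2,\qquad\sqrt N\,V_N=\sum_jN_j^{-1}-J^2/N,
$$
and all off-diagonal $\rho_{ij}$ are nonpositive. Sufficiency in parts 1 and 2 follows from Theorems 3 and 4.

Suppose that the test is valid. For ordinary residuals, Theorem 2 gives $V_N\to0$, and Lemma 1 gives $B_N\to0$ because $v_i\le2$. For studentized residuals, $B_N=0$. In both cases, Theorem 2 now forces $\Gamma_N\to0$.

For $\rho\le0$, we have $\ell_N(\rho)\le-c|\rho|^3$. Within group $j$, the off-diagonal entries of $(\rho_{ij})$ have absolute value at least $1/N_j$. Therefore
$$
-\Gamma_N\ge\frac cN\sum_j\frac{N_j(N_j-1)}{N_j^3}\ge\frac c{2N}\sum_j\frac1{N_j}\ge\frac c2\left(\frac JN\right)^2,
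$$
and so $J=o(N)$.

In part 3, $B_N=0$, and each residual has correlation $-1/(n-1)$ with the $n-1$ others in its group. Hence $\lambda_k=1+(-1)^k(n-1)^{1-k}$, and
$$
\Gamma_N\to(n-1)\int_0^{-1/(n-1)}\frac{t^2}{1-t}\,dt=\sum_{k\ge3}\frac{\lambda_k-1}k .
$$
Substituting these values in (3.1) gives the stated limit. $\square$
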